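# Limits of clustered low rank approximation with bases from diagonal blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A clustered low rank approximation with $c$ clusters of rank $k$ stores a large graph on $m$ vertices in about $2mk$ numbers. A truncated SVD of the same total rank needs about $2mck$. Savas and Dhillon compute the cluster bases from the diagonal blocks of the adjacency matrix, and ask for a clustering objective aimed at the approximation error. We bound what any such objective can achieve in the worst case, at a small fixed additive accuracy in the relative squared Frobenius error. We construct graphs with strong communities, with $k$ and $m$ polynomial in $c$, for which the following bounds hold under *every* clustering. On random graphs with hubs, any fixed rule that computes the bases from the diagonal blocks needs memory $\Omega(mck)$ to match the best approximation with $c$ clusters of rank $k$. On nearly regular graphs, the algorithms of Savas and Dhillon need $\Omega(mck/\log c)$, and every choice of eigenvectors of the diagonal blocks needs $\Omega(mck/\log^2c)$. The bound $mck/\log c$ is sharp: a random reclustering attains it whenever the maximum degree is within a constant factor of the average and $m$ exceeds a large constant times $c^4k^2$.

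**Keywords:** Low rank matrix approximation; graph clustering; lower bounds; stochastic algorithms; random graphs.

## 1 Introduction

Large networks often consist of communities, and this structure can be used to compress them. The method of Savas and Dhillon [10] partitions the vertices and computes bases for each diagonal block, by a truncated SVD or a stochastic range finder. It then projects the whole adjacency matrix on these bases. With $c$ clusters, the rank obtained for a given memory grows by a factor of about $c$.

The error bounds in [10, Thms. 3.2 and 3.3] charge in full for every edge between clusters. The format itself need not lose these edges, since its core matrix couples all pairs of clusters. One may therefore hope to recover them by spending somewhat more memory, or by choosing a better partition than a small cut. Designing a clustering objective for the approximation error is posed as a problem in [10, Sec. 3.3].

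This paper contains three results on that problem. First, we give random graphs with hubs that are represented exactly in memory $O(mk)$, with any fixed fraction $\phi\le1/2$ of their edges between communities. With high probability, any fixed rule that reads only diagonal blocks has error at least $\phi-o(1)$ on every partition, unless it uses memory $\Omega(mck)$. Second, we construct nearly regular graphs on which the same obstruction persists, up to logarithmic factors, for the algorithms of [10] and for all choices of eigenvectors. Third, we give a reclustering that saves a factor $\log c$ over the SVD on every sufficiently large graph without hubs. Table 1 collects the bounds.

**Table 1:** Worst case memory needed, under the best clustering, to come within a small constant of the best error with $c$ clusters of rank $k$. The lower bounds hold along families with $k$ and $m$ polynomial in $c$. The upper bounds hold when $m$ exceeds a large constant times $c^4k^2$.

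| Maximum degree | Bases | Lower bound | Upper bound |
|---|---|---|---|
| arbitrary | any rule reading diagonal blocks | $\Omega(mck)$ | $O(mck)$ |
| $O(\text{average})$ | algorithms of [10] | $\Omega(mck/\log c)$ | $O(mck/\log c)$, SVD variant |
| $O(\text{average})$ | any eigenvectors of diagonal blocks | $\Omega(mck/\log^2c)$ | $O(mck/\log c)$ |

The main difficulty is that the partition may depend on the entire graph. It may merge communities, split them along hidden features, and give each cluster a different rank.

Section 2 defines the classes of algorithms and lists our tools. Section 3 proves the results and then compares them with earlier work. Section 4 states what remains open.

## 2 Preliminaries: basis rules and concentration

**2.1 Clustered approximations.** Let $A$ be a real symmetric $m\times m$ matrix, with submatrices $A_{ST}$. A *layout* consists of a partition of the vertices into clusters $T$, a rank $0\le k_T\le|T|$ for each cluster, and a label in $\{0,\dots,m\}$ for each vertex. The labels let the clustering step pass on side information, such as degrees.

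Let $U_T$ and $V_T$ have $|T|$ rows and at most $k_T$ orthonormal columns. Put $P_T=U_TU_T^{\mathsf T}$, $Q_T=V_TV_T^{\mathsf T}$, $P=\operatorname{diag}(P_T)$ and $Q=\operatorname{diag}(Q_T)$. With the optimal core matrix, the clustered approximation is $\hat A=PAQ$. Its error and memory are

$$\operatorname{err}(\hat A)=\frac{\|A-\hat A\|_F^2}{\|A\|_F^2},\qquad M=2\sum_T|T|k_T+\Big(\sum_Tk_T\Big)^2.\tag{2.1}$$

The *cut fraction* of a partition is the share of $\|A\|_F^2$ outside the diagonal blocks.

Suppose $A^*$ is a clustered approximation with $c$ clusters, ranks at most $k$ and cut fraction $\phi$. Applying the Eckart–Young theorem to each diagonal block shows that their rank-$k$ truncated SVDs give

$$\operatorname{err}(\hat A)\le\operatorname{err}(A^*)+\phi.\tag{2.2}$$

A single cluster of rank $ck$ removes the term $\phi$ in memory $O(mck)$. We ask whether less memory can remove it.

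**2.2 Rules for computing the bases.** A *rule* produces $U_T$ and $V_T$ for a given layout, possibly using random numbers. We distinguish three classes, with expectations taken over these random numbers.

- A rule is *local* if it reads only the layout and the diagonal blocks $A_{TT}$ of all clusters.
- A rule is *spectral* if $\mathbb EP_T$ and $\mathbb EQ_T$ commute with $A_{TT}$. Equivalently, they are convex combinations of orthogonal projectors that commute with $A_{TT}$.
- A rule is *dominant* if $\mathbb EP_T$ and $\mathbb EQ_T$ are convex combinations of projectors on leading singular subspaces of $A_{TT}$, of any dimensions including zero.

A spectral rule may select any eigenvectors, even with knowledge of all of $A$. The class also contains every method applied to $A_{TT}$ whose output distribution is equivariant under orthogonal changes of basis, because $\mathbb EP_T$ then commutes with the reflections in the eigenspaces. Block Krylov methods with a Gaussian start are an example.

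The truncated SVD is dominant. The stochastic method of [10, Alg. 2] uses the ranges of $A_{TT}^{2q+1}\Omega$ and $A_{TT}^{2q+2}\Omega$, where $\Omega$ is standard Gaussian and $k_T$ includes the oversampling.

LEMMA 2.1. *For every $q\ge0$ the stochastic method is spectral and dominant.*

*Proof.* Work in an eigenbasis of $A_{TT}$, ordered so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$. The rows $\omega_i^{\mathsf T}$ of $\Omega$ remain independent standard Gaussian vectors. Let $P_T$ project on the range of $A_{TT}^t\Omega$. Flipping signs of rows shows that $\mathbb EP_T$ is diagonal. Moreover, with $0/0=0$,

$$(P_T)_{ii}=\sup_x\frac{\lambda_i^{2t}(\omega_i^{\mathsf T}x)^2}{\sum_j\lambda_j^{2t}(\omega_j^{\mathsf T}x)^2}.$$

This is nondecreasing in $|\lambda_i|$ and nonincreasing in every other $|\lambda_j|$. Since the rows are exchangeable, the diagonal of $\mathbb EP_T$ is a nonincreasing sequence in $[0,1]$. It is therefore a convex combination of sequences $(1,\dots,1,0,\dots,0)$. ∎

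**2.3 Probabilistic tools.** Write $\|X\|_{(r)}$ for the Euclidean norm of the $r$ largest singular values of $X$. This is a norm, and it is at most $\|X\|_F$. Asymptotic notation refers to $c\to\infty$ with $\phi$ and $\varepsilon$ fixed, uniformly over layouts. "With high probability" means with probability $1-o(1)$.

Besides Chernoff and Hoeffding bounds, and the equivalence of moments of quadratic Gaussian polynomials, we use the following results.

THEOREM 2.2. ([4, Thm. 6.10]) *If $f$ is a convex 1-Lipschitz function of independent variables in $[0,1]$, then $\Pr(f>\mathbb Ef+t)\le e^{-t^2/2}$ for $t>0$.*

THEOREM 2.3. ([4, Ch. 10]) *A standard Gaussian vector lies within distance $t$ of any given set of Gaussian measure at least $1/2$, with probability at least $1-e^{-t^2/2}$.*

THEOREM 2.4. ([9, Thm. 1.1]) *Let $x$ have independent centered entries of subgaussian norm at most $\varkappa$. For every matrix $G$ and $t>0$, with an absolute constant $c_0>0$,*

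$$\Pr\big(|x^{\mathsf T}Gx-\mathbb Ex^{\mathsf T}Gx|>t\big)\le2\exp\Big(-c_0\min\Big\{\frac{t^2}{\varkappa^4\|G\|_F^2},\frac t{\varkappa^2\|G\|_2}\Big\}\Big).$$

## 3 Contributions

**3.1 Graphs with hubs.** We begin with the simpler obstruction. A hub shared by two communities lies in only one cluster, and its edges to other clusters cannot be predicted from the diagonal blocks.

THEOREM 3.1. *Fix $0<\phi\le1/2$. There are random simple graphs with $m=(1+o(1))c^5$ vertices, and integers $k=(1+o(1))c/\phi$, with these properties.*

*(a) Some clustered approximation with $c$ clusters and ranks at most $k$ is exact. With high probability its cut fraction is $\phi+o(1)$.*

*(b) Fix any local rule before the graph is drawn. With high probability, all layouts simultaneously satisfy*

$$\operatorname{err}(\hat A)\ge\phi-\sqrt{\frac{\phi M}{mck}}-o(1).$$

*Proof.* Take $c$ communities of $s=c^4$ users. Each pair of communities shares one hub, and each community has $k_0=\lfloor(\frac1{2\phi}-1)c\rfloor$ private hubs. Join each user to each of the $c-1+k_0$ hubs of its community independently with probability $p=c^{-1/2}$.

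For (a), put every hub in one of its communities. Each block row has rank at most $k=2(c-1+k_0)$, so the ranges of the block rows give an exact approximation. A fraction $2\phi+o(1)$ of the edges go to shared hubs, and asymptotically half of those are cut.

For (b), let $B$ be the block of $A$ between users and shared hubs. Put $\tilde B=B-\mathbb EB$ and $\beta=pc^6$. Then $\|\mathbb EB\|_F^2\le p\beta$, and with high probability

$$\|B\|_F^2=(1+o(1))\beta,\qquad\|A\|_F^2=(1+o(1))\beta/\phi.$$

Since $c^7=(1+o(1))\phi mck$, we may assume $M\le c^7$. Hence $\sum k_T\le c^{7/2}$.

Fix a layout and the random numbers of the rule. Let $P'_T$ project on the range of $U_T$ restricted to the users, and put $P'=\operatorname{diag}(P'_T)$. The squared error on the block $B$ is at least $\|B\|_F^2-\|P'B\|_F^2$. Split the rows of $\tilde B$ in $T$ into two matrices $\tilde B_T^{\rm in}$ and $\tilde B_T^{\rm out}$, according to whether the hub indexing the column lies in $T$. Then $\|P'\tilde B\|_F^2\le f^2+g^2$, where

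$$f^2=\sum_T\|\tilde B_T^{\rm in}\|_{(k_T)}^2,\qquad g^2=\sum_T\|P'_T\tilde B_T^{\rm out}\|_F^2.$$

The diagonal blocks determine $P'$ and are independent of the $\tilde B_T^{\rm out}$. Conditionally on them, $\mathbb Eg^2\le pc^2\sum k_T=o(\beta)$.

To bound $f$, let $x_a$ be the fraction of the users of community $a$ that lie in $T$, and put $t_T=\sum_ax_a$. The matrix $G_T=(\tilde B_T^{\rm in})^{\mathsf T}\tilde B_T^{\rm in}$ has diagonal expectation, with entry at most $ps(x_a+x_b)$ at the hub shared by $a$ and $b$. By independence of the rows, $\mathbb E\|G_T-\mathbb EG_T\|_F^2\le2|T|(pc)^2$.

Now $x_a+x_b\le1+x_ax_b$, and every hub lies in one cluster. Any $k_T$ of the products $x_ax_b$ sum to at most $\min\{k_T,t_T^2/2\}\le t_T\sqrt{k_T/2}$. Therefore

$$\mathbb Ef^2\le ps\Big(\binom c2+\sum_Tt_T\sqrt{k_T/2}\Big)+pc\sum_T\sqrt{2k_T|T|}\le\frac\beta2\Big(1+\sqrt{M/c^7}+o(1)\Big).$$

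The last step uses Cauchy–Schwarz with $\sum t_T=c$ and $\sum t_Tk_T\le M/(2s)$.

The function $f$, and conditionally the function $g$, is convex and 1-Lipschitz in the edge variables. Apply Theorem 2.2 with $t^2=8m\ln(m+1)=o(\beta)$, and take a union bound over the at most $(m+1)^{3m}$ layouts. With high probability all of them satisfy $\|P'B\|_F^2\le\frac\beta2(1+\sqrt{M/c^7}+o(1))$.

The same argument applies to $V_T$ and the block $B^{\mathsf T}$. The total squared error is thus at least $\beta(1-\sqrt{M/c^7}-o(1))$, which gives (b). ∎

**3.2 Hiding a subspace from the eigenvectors.** Without hubs, a cluster can learn about the rest of the graph from a random sample of vertices placed in it. A different obstruction is needed, and the following informal count motivates ours.

Give each community squared norm about one, and spread its outgoing edges evenly. In a cluster made of $t$ communities, the directions that describe these edges have squared singular values about $t/(ck)$. Now add internal structure to each community, with squared singular values proportional to $1/(jk\log c)$ for $j\le c$, each repeated $k$ times. Its total weight can be a small constant. Nevertheless, about

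$$t\cdot k\cdot\frac c{t\log c}=\frac{ck}{\log c}$$

internal directions outrank the useful ones, whatever the value of $t$. A weak coupling between the two kinds of directions will also defeat rules that skip the leading eigenvectors.

We now make this precise. Fix $0<\delta\le1/5$, and put $L=1+\ln c$ and $\theta=\delta^2/(2L)$. For $1\le j\le2c$ define

$$d_j=-d_{-j}=\begin{cases}j^{-1/2},&j\le c,\\(2c-j)c^{-3/2},&j>c,\end{cases}\qquad b_j=b_{-j}=\frac{\sqrt\theta}j.$$

Let $J$ be the symmetric arrowhead matrix indexed by $0,\pm1,\dots,\pm2c$, with $J_{jj}=d_j$ and $J_{0j}=J_{j0}=b_j$ for $j\ne0$, and zeros elsewhere. We have $\sum d_j^2\le4L$, $\sum b_j^2\le4\theta$ and $\|J\|_2\le2$.

LEMMA 3.2. *Let $H$ be symmetric. Let $F=[F_j]_{|j|\le2c}$ have orthonormal columns, $\ell$ in each block, and suppose that*

$$HF_0=\sum_{j\ne0}b_jF_j+W+E_0,\qquad HF_j=d_jF_j+b_jF_0+E_j\quad(j\ne0).\tag{3.1}$$

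*Assume $\|W\|_F\le\tau\sqrt\ell$ with $\delta/\sqrt c\le\tau\le\delta$, and assume that $E=[E_j]$ satisfies $\|E\|_F\le\delta\sqrt{\theta\ell}/(2c)$. Then*

$$\|PF_0\|_F^2\le18\delta^2\ell+32\delta^{-4}L^{e-1}\tau^2\|PF\|_F^2.$$

*Here $e=2$ if $P$ is an orthogonal projector commuting with $H$, and $e=1$ if $P$ projects on a leading singular subspace of $H$.*

*Proof.* Put $r=\lfloor\delta^2/\tau^2\rfloor$, so that $1\le r\le c$ and $1/r\le2\tau^2/\delta^2$. Let $\Pi$ project on the eigenvectors of $H$ with $|\lambda|>d_r=r^{-1/2}$. Define

$$\tilde F=F_0-\sum_{1\le|j|\le r}\frac{b_j}{d_j}F_j.$$

The squared coefficients in the sum total at most $2\theta L=\delta^2$, so $\|\tilde F-F_0\|_F\le\delta\sqrt\ell$. The terms $b_j^2/d_j$ cancel in pairs, and (3.1) gives

$$H\tilde F=\sum_{|j|>r}b_jF_j+W+\Big(E_0-\sum_{1\le|j|\le r}\frac{b_j}{d_j}E_j\Big).$$

Each of the three terms has Frobenius norm at most $\delta\sqrt{\ell/r}$. Hence $\|\Pi\tilde F\|_F\le3\delta\sqrt\ell$ and

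$$\|\Pi F_0\|_F^2\le16\delta^2\ell.\tag{3.2}$$

Suppose $P$ commutes with $H$, and take an orthonormal basis of its range consisting of eigenvectors $\psi$. Those with $|\lambda|>d_r$ are covered by (3.2). For the others, note that $d_j-d_{j+1}$ is at most $j^{-3/2}/2$ for $1\le j<c$, and equals $c^{-3/2}$ for $c\le j<2c$. So some $j$ with $|j|\ge r$ has $|\lambda-d_j|/b_j\le2/\sqrt{\theta r}$. By (3.1),

$$b_jF_0^{\mathsf T}\psi=(\lambda-d_j)F_j^{\mathsf T}\psi-E_j^{\mathsf T}\psi,$$

and therefore

$$\|F_0^{\mathsf T}\psi\|^2\le\frac8{\theta r}\|F^{\mathsf T}\psi\|^2+\frac{8c^2}\theta\|E^{\mathsf T}\psi\|^2.$$

The sum over these $\psi$ is at most $32\delta^{-4}L\tau^2\|PF\|_F^2+2\delta^2\ell$. This proves the case $e=2$.

If $P$ projects on a leading singular subspace, then $P\preceq\Pi$ or $P\succeq\Pi$. The first case follows from (3.2). In the second, take $1\le|j|\le r/4$, so that $|d_j|\ge2d_r$. Then

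$$\|(I-P)F_j\|_F\le\frac2{|d_j|}\|(H-d_jI)F_j\|_F\le3\delta\sqrt\ell.$$

It follows that $\|PF_j\|_F^2\ge\ell/2\ge\|PF_0\|_F^2/2$. Summing gives $\|PF\|_F^2\ge(1+\lfloor r/4\rfloor)\|PF_0\|_F^2$, and so $\|PF_0\|_F^2\le8\delta^{-2}\tau^2\|PF\|_F^2$. ∎

**3.3 A nearly regular graph.** We next realize $J$ in a simple graph, in such a way that it survives restriction to every large subset of a community. Fix $\phi,\varepsilon\in(0,1)$ and let $c=2h$ be large. Choose a prime $N\in[c^{12},2c^{12}]$, and set

$$K=hN,\quad n=(4c+1)K,\quad s=N^8,\quad\Lambda=\frac\phi{1-\phi},\quad p=\frac\Lambda h,\quad\gamma=\frac\varepsilon{10},\quad\delta=\frac\varepsilon{30}.$$

There are $h$ *left* communities $C_1,\dots,C_h$ and $h$ *right* communities, each with $s$ vertices. Thus $m=cs$. Each right community is a clique on a copy of $\mathbb F_N^8$.

Each left vertex $u$ draws a vector $\xi_u\in\{0,1\}^K$ of independent Bernoulli($p$) entries, indexed by $\{1,\dots,h\}\times\mathbb F_N$. A vertex $u\in C_a$ is joined to a vertex $v$ of the $b$-th right community when $\xi_u(b,v_1+av_2)=1$. There are no other edges between communities. The block between $C_a$ and the right vertices is thus $\Xi_aZ_a^{\mathsf T}$, where $\Xi_a$ has rows $\xi_u^{\mathsf T}$ and $Z_a$ is a 0–1 matrix with a single 1 in each row.

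Each left vertex also draws an independent standard Gaussian vector $g_u\in\mathbb R^{4cK}$. Put

$$y_u=\frac{\xi_u-p\mathbf1}{\sqrt{p(1-p)}},\qquad x_u=(y_u,g_u)\in\mathbb R^n,\qquad D=\frac{\operatorname{diag}(d_j)\otimes I_K}{\sqrt{KL}}.$$

Then $\operatorname{tr}D=0$, $\|D\|_2\le K^{-1/2}$ and $\|D\|_F^2\le4$. With $y_u$ as the block of index $0$, define

$$z_{uv}=g_u^{\mathsf T}Dg_v,\qquad w_{uv}=\frac{x_u^{\mathsf T}(J\otimes I_K)x_v}{\sqrt{KL}}-z_{uv}.$$

By Chernoff bounds, with high probability every vector $\xi_u(b,\cdot)$ has $(1+o(1))pN$ ones. In particular $\|y_u\|^2\le2K$. Given such vectors, $w_{uv}$ is centered Gaussian with variance at most $32\theta/L\le L^{-2}$. Since $m$ is polynomial in $c$, with high probability all $|w_{uv}|\le1$.

On this event, put $\kappa=\exp(-\|D\|_F^2/2)$ and join distinct vertices $u,v$ of the same left community independently with probability

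$$q_{uv}=1-\gamma+\frac\gamma2(\sin z_{uv}+\kappa w_{uv})\in[1-2\gamma,1].$$

Put $\alpha=\gamma\kappa/2$, which is bounded below by a positive constant. Let $X_S$ and $Y_S$ have rows $x_u^{\mathsf T}$ and $y_u^{\mathsf T}$ for $u\in S$.

LEMMA 3.3. *With high probability, every subset $S$ of a left community with $\nu=|S|\ge K^3$ satisfies*

$$\|X_S^{\mathsf T}X_S/\nu-I\|_F\le c^2,\tag{3.3}$$

$$A_{SS}=(1-\gamma)\mathbf1\mathbf1^{\mathsf T}+\frac\alpha{\sqrt{KL}}X_S(J\otimes I_K)X_S^{\mathsf T}+R_S,\qquad\|R_S\|_{(n)}\le\frac{c\nu}{\sqrt K}.\tag{3.4}$$

*Proof.* There are at most $hs^\nu$ sets of size $\nu$. It suffices to show that each one fails with probability $O(s^{-2\nu})$.

The entries of $X_S$ are independent and centered, with variance one and subgaussian norm $O(\sqrt c)$. For $\|G\|_F=1$, apply Theorem 2.4 to $I_\nu\otimes G$. It shows that $|\langle G,X_S^{\mathsf T}X_S/\nu-I\rangle|\le c^2/2$ except with probability $e^{-\Omega(c\nu)}$. A $1/2$-net of such matrices has at most $5^{n^2}$ elements. As $n^2\le\nu$ and $\ln s=O(\ln c)$, this proves (3.3).

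For (3.4), put $\rho(z)=\sin z-\kappa z$ and extend $q_{uv}$ to $u=v$ by the same formula. Then

$$R_S=\big(A_{SS}-[q_{uv}]\big)+\frac\gamma2[\rho(z_{uv})].$$

Hoeffding's inequality on a $1/4$-net of the unit sphere bounds the spectral norm of the first term by $O(\sqrt{\nu\ln s})$, with the required probability. Its $(n)$-norm is then $O(\sqrt{n\nu\ln s})=o(\nu/\sqrt K)$.

For the second term we first bound a fourth moment. Take distinct vertices $1,2,3,4$. Put $a_i=Dg_i$, $\kappa_i=e^{-\|a_i\|^2/2}$ and $\omega=a_1^{\mathsf T}a_3$. For a standard Gaussian vector $g$,

$$\mathbb E_g[\sin(a_1^{\mathsf T}g)\sin(a_3^{\mathsf T}g)]=\kappa_1\kappa_3\sinh\omega,\qquad\mathbb E_g[\sin(a_1^{\mathsf T}g)\,a_3^{\mathsf T}g]=\kappa_1\omega.$$

Consequently

$$\chi:=\mathbb E[\rho(z_{12})\rho(z_{23})\mid g_1,g_3]=\kappa_1\kappa_3(\sinh\omega-\omega)+(\kappa_1-\kappa)(\kappa_3-\kappa)\omega.$$

Since $\kappa_1\kappa_3\le e^{-|\omega|}$, the first term has absolute value at most $|\omega|^3$. Also $|\kappa_i-\kappa|\le\big|\|a_i\|^2-\|D\|_F^2\big|$. Both $\omega$ and $\|a_i\|^2-\|D\|_F^2$ are centered quadratic Gaussian polynomials with variance at most $2\operatorname{tr}D^4\le8/K$. Hence

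$$\mathbb E[\rho(z_{12})\rho(z_{23})\rho(z_{34})\rho(z_{41})]=\mathbb E\chi^2=O(K^{-3}).$$

All $z_{uv}$ have bounded fourth moments, including those with $u=v$ because $\operatorname{tr}D=0$. Terms with a repeated vertex therefore contribute $O(\nu^3)$, and

$$\mathbb E\operatorname{tr}\big([\rho(z_{uv})]^4\big)=O(\nu^4K^{-3}).$$

Now let $G$ have rows $g_u^{\mathsf T}$, and put $\Phi(G)=\|\rho(GDG^{\mathsf T})\|_{(n)}$, with $\rho$ applied entrywise. By Cauchy–Schwarz, $\Phi(G)^4$ is at most $n$ times the trace above. By Markov's inequality and the standard bound on the norm of a Gaussian matrix, there is a set of matrices $G'$ of Gaussian measure at least $1/2$ on which

$$\Phi(G')=O(c^{1/4}\nu/\sqrt K),\qquad\|G'\|_2\le3\sqrt\nu.$$

By Theorem 2.3, except with probability $s^{-2\nu}$, some such $G'$ satisfies $\|G-G'\|_F\le t=2\sqrt{\nu\ln s}$. Since $\rho$ is 2-Lipschitz,

$$|\Phi(G)-\Phi(G')|\le2\|D\|_2(2t\|G'\|_2+t^2)=O(\nu\ln s/\sqrt K).$$

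All these contributions are $o(c\nu/\sqrt K)$, which proves (3.4). ∎

**3.4 The lower bound for all clusterings.** We can now state and prove the main theorem.

THEOREM 3.4. (NEARLY REGULAR GRAPHS) *For all $\phi,\varepsilon\in(0,1)$ there is $\mu>0$ such that the following holds for every sufficiently large even $c$. There are a simple graph with $m=\Theta(c^{97})$ vertices and an integer $k=\Theta(c^{13})$ with these properties.*

*(a) The degrees differ by a factor of at most $1+\varepsilon$. Some clustered approximation with $c$ equal clusters and ranks at most $k$ has error at most $\varepsilon$, and its cut fraction is within $\varepsilon$ of $\phi$.*

*(b) On every layout with $M\le\mu mck/\ln c$, every dominant rule has $\mathbb E\operatorname{err}(\hat A)\ge\phi-\varepsilon$.*

*(c) On every layout with $M\le\mu mck/\ln^2c$, every spectral rule has $\mathbb E\operatorname{err}(\hat A)\ge\phi-\varepsilon$.*

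*Proof.* Use the graph of Section 3.3, with $k=K+1$. With high probability each vertex has $(\Lambda+o(1))s$ neighbors outside its community, and between $(1-2\gamma-o(1))s$ and $s$ inside. Fix a graph for which this and all the events of Section 3.3 hold.

The claims on degrees and on the cut fraction follow. Replace the diagonal blocks of the $c$ communities by all-ones matrices. This changes $A$ by at most $\varepsilon\|A\|_F^2$ in squared norm, and leaves every block row with rank at most $hN+1=k$. This proves (a).

We prove (b) and (c) together, with $e=1$ and $e=2$ respectively.

*Step 1: the structure of an arbitrary cluster.* Let $T$ be a cluster, and suppose $S=T\cap C_a$ has size $\nu\ge K^3$. Matrices with rows indexed by $S$ are extended to $T$ by zeros. Put

$$H=\frac{\sqrt{KL}}{\alpha\nu}A_{TT},\qquad\tau^2=\frac{2pL|T|}{\alpha^2\nu}.$$

For large $c$ we have $\tau\ge\delta/\sqrt c$. Let $O=[O_j]$ be the orthonormal polar factor of $X_S/\sqrt\nu$, in blocks of $K$ columns. By (3.3), $\|X_S/\sqrt\nu-O\|_F\le c^2$.

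Let $Z$ consist of the rows of $Z_a$ that lie in $T$. Call an index *heavy* if its column in $Z$ has more than $|T|/\sqrt K$ ones. At most $\sqrt K$ indices are heavy. Consider the vectors $x\in\mathbb R^K$ for which every $O_jx$ is orthogonal to $\mathbf1$ and to the heavy columns of $Y_S$. Let $\Gamma$ be an orthonormal basis of this space. Its dimension is

$$\ell\ge K-(4c+1)(1+\sqrt K)=(1-o(1))K.$$

Put $F_j=O_j\Gamma$. We check the hypotheses of Lemma 3.2 when $\tau\le\delta$.

On the rows in $S$, use (3.4). The all-ones term annihilates $F$. Replacing $X_S/\sqrt\nu$ by $O$ costs $O(c^4)$ in Frobenius norm, and $R_S$ contributes $O(c\sqrt L)$. So on these rows $HF$ equals $F(J\otimes I_\ell)$ up to an error of norm $O(c^4)$. On the rows in other left communities, $HF$ vanishes.

Let $Z^\circ$ be $Z$ with its heavy columns set to zero. By the choice of $\Gamma$, the right vertices give the rows

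$$\zeta Z^\circ(Y_S/\sqrt\nu)^{\mathsf T}F,\qquad\text{where }\ \zeta=\frac{\sqrt{KLp(1-p)}}{\alpha\sqrt\nu}\le\tau\sqrt{\frac K{2|T|}}.$$

The matrix $(Y_S/\sqrt\nu)^{\mathsf T}F$ is within Frobenius distance $c^2$ of $O_0^{\mathsf T}F$, whose only nonzero block is $\Gamma$, in position $0$. We take $W=\zeta Z^\circ\Gamma$ on these rows, and zero elsewhere. Since $\|Z^\circ\|_F^2\le|T|$, we get $\|W\|_F\le\tau\sqrt\ell$. Since $\|Z^\circ\|_2^2\le|T|/\sqrt K$, the remaining error has norm at most $c^2K^{1/4}$.

Altogether (3.1) holds with $\|E\|_F=O(c^{21/4})$. Lemma 3.2 allows $\Theta(c^{11/2}/\sqrt L)$, so it applies.

*Step 2: what one cluster captures.* Let $P_T$ be a projector of the relevant type, and write $\operatorname{tr}_SP_T=\sum_{u\in S}(P_T)_{uu}$. We have $\|P_TF\|_F^2\le\operatorname{tr}_SP_T$ and $\|P_TO_0\|_F^2\le\|P_TF_0\|_F^2+K-\ell$. Thus

$$\|P_TO_0\|_F^2\le(18\delta^2+o(1))K+32\delta^{-4}L^{e-1}\tau^2\operatorname{tr}_SP_T.$$

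This also holds when $\tau>\delta$, because $\|P_TO_0\|_F^2\le\operatorname{tr}_SP_T$. Using $\|P_TY_S\|_F^2\le2\nu\|P_TO_0\|_F^2+2\nu c^4$ and the definition of $\tau$, we obtain

$$\|P_TY_S\|_F^2\le37\delta^2K|S|+\frac{C'L^e}c\,|T|\operatorname{tr}_SP_T,\tag{3.5}$$

where $C'$ depends only on $\phi$ and $\varepsilon$. The left side equals $\operatorname{tr}(P_TY_SY_S^{\mathsf T})$, so both sides are affine in $P_T$. Hence (3.5) holds in expectation for every rule of the relevant class.

*Step 3: summing over clusters.* Let $Y=\operatorname{diag}(Y_{C_1},\dots,Y_{C_h})$, with zero rows added for the right vertices. Then $\|PY\|_F^2=\sum_{T,a}\|P_TY_{T\cap C_a}\|_F^2$.

At most $\sqrt M=O(c^{111/2})$ clusters have positive rank. Their intersections with left communities that have size below $K^3$ contain at most $hK^3\sqrt M=o(m)$ vertices in total. These contribute $o(Km)$. Summing (3.5) over the other intersections gives, for $\mu$ small enough,

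$$\mathbb E\|PY\|_F^2\le(37\delta^2+o(1))Khs+\frac{C'L^e}c\sum_T|T|k_T\le39\delta^2Khs.\tag{3.6}$$

*Step 4: the edges that are lost.* Write the part of $A$ between communities as $B+B^{\mathsf T}$, where $B$ is supported on left rows. Then $\|B\|_F^2=(1+o(1))ph^2s^2$.

Let $Z'_a$ be $Z_a$ with each column centered within its right community. Then $Z'_a\mathbf1=0$ and $\|Z'_a\|_2^2=s/N$. For $a\ne a'$, the pair $(v_1+av_2,v_1+a'v_2)$ is uniform on $\mathbb F_N^2$, so $Z_a'^{\mathsf T}Z'_{a'}=0$. Thus $Z'=[Z'_1\cdots Z'_h]$, extended by zero rows, also has $\|Z'\|_2^2=s/N$. Furthermore

$$B=\sqrt{p(1-p)}\,YZ'^{\mathsf T}+B'',$$

where the nonzero entries of $B''$ are averages of vectors $\xi_u(b,\cdot)$. They are at most $2p$, so $\|B''\|_F=o(\|B\|_F)$. By (3.6) and Jensen's inequality, $\mathbb E\|PB\|_F\le7\delta\|B\|_F$. The same holds for $Q$. Finally,

$$\begin{aligned}\|A-PAQ\|_F^2&\ge2\langle A-PAQ,B+B^{\mathsf T}\rangle-\|B+B^{\mathsf T}\|_F^2\\&\ge\|B+B^{\mathsf T}\|_F^2-2\|A\|_F\big(\|PB\|_F+\|QB\|_F\big).\end{aligned}$$

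Therefore $\mathbb E\operatorname{err}(\hat A)\ge\phi-28\delta-o(1)\ge\phi-\varepsilon$. ∎

**3.5 A reclustering that attains the bound.** The logarithm in Theorem 3.4(b) cannot be removed. Clusters can be merged at about $\log_2c$ different scales, and their internal structure does not have enough weight to obstruct all of them. Algorithm 1 merges at one scale and places a random sample of the graph in each new cluster.

---

**Algorithm 1** Reclustering by merging and sampling.

**Input:** A partition into $c$ clusters, an integer $1\le g\le c$, a probability $\eta$.

**Output:** Clusters $T_1,\dots,T_g$ with marked subsets $W_i\subseteq T_i$.

1. Split the clusters into at most $2c$ pieces of size at most $\lceil m/c\rceil$. Add fewer than $g$ empty pieces so that $g$ divides their number.
2. Divide the pieces uniformly at random into $g$ groups with equally many pieces.
3. Mark each vertex independently with probability $\eta$. Move each marked vertex to an independent uniformly random group.

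---

THEOREM 3.5. *Let $A\ne0$ be symmetric with zero diagonal, and let every row have squared norm at most $\Delta\|A\|_F^2/m$. Let $A^*$ be a clustered approximation with $c\ge2$ clusters and ranks at most $k$. For $0<\varepsilon<1$ put $\eta=(\varepsilon/16)^2$, and assume $m\ge8\Delta c^4k^2/\eta^3$. Then error at most $\operatorname{err}(A^*)+\varepsilon$ is attained, on suitable layouts,*

*(a) by truncated SVDs of the diagonal blocks, with $M\le1080\,\eta^{-2}mck/\log_2c$;*

*(b) by another local rule, with $M\le120\,\eta^{-2}mk$.*

For a simple graph, the condition on the rows says that the maximum degree is at most $\Delta$ times the average.

*Proof.* Scale so that $\|A\|_F=1$, and hence $\|A^*\|_F\le1$. Run Algorithm 1 on the partition of $A^*$, with $g$ chosen below. Put $\sigma^2=\eta^2/(gck)$.

Let $A^{\rm d}$ be the block diagonal part of $A$ for the pieces. The block diagonal part for the new clusters is the sum of two matrices. One is $A^{\rm d}$ with its marked rows and columns set to zero, and we call the other $R$. Each off-diagonal entry of $A$ enters $R$ with probability at most $1/g$.

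Let $A^\circ$ be $A^*$ with its marked rows and columns set to zero. With $a_v$ the columns of $A$, put

$$G_i=\sum_{v\in W_i}a_va_v^{\mathsf T}-\frac\eta gA^2,\qquad\text{so that}\qquad\mathbb E\|G_i\|_F^2\le\frac{\eta\Delta}{gm}.$$

By the inequalities of Markov and Chebyshev, with probability at least $1/2$,

$$\|R\|_F^2\le\frac8g,\quad\|A^*-A^\circ\|_F^2\le16\eta,\quad\sum_i\|G_i\|_F^2\le\frac{8\eta\Delta}m\le\sigma^4,\quad\max_i|W_i|\le\frac mg.$$

Fix such an outcome. Let $P_i=Q_i$ project on the left singular vectors with singular value above $\sigma$, taken from $A_{T_iT_i}$ in case (a) and from $A_{T_iW_i}$ in case (b). In case (b) the labels record the marks.

*Error.* In both cases $\|(I-P_i)A_{T_iW_i}\|_2\le\sigma$. So the block row $A_i$ of $T_i$ satisfies

$$\|(I-P_i)A_i\|_2^2\le\frac g\eta\big(\sigma^2+\|G_i\|_2\big)\le\frac{2\eta}{ck}.$$

If the ranks of the block rows of a matrix $X$ sum to at most $2ck$, then trace duality and Cauchy–Schwarz give $|\langle(I-P)A,X\rangle|\le2\sqrt\eta\|X\|_F$. This applies to $X=A^\circ$ and to $X=A^{\circ\mathsf T}P$. For $\mathcal E=A-PAP=(I-P)A+PA(I-P)$ we obtain $|\langle\mathcal E,A^\circ\rangle|\le4\sqrt\eta$. Since $\|\mathcal E\|_F\le1$,

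$$\|\mathcal E\|_F^2=\langle\mathcal E,A\rangle\le\langle\mathcal E,A-A^*\rangle+8\sqrt\eta\le\tfrac12\|\mathcal E\|_F^2+\tfrac12\operatorname{err}(A^*)+\tfrac12\varepsilon.$$

This is the claimed error bound.

*Memory.* Each cluster has at most $7m/g$ vertices. The total rank $r$ satisfies $r\le\sigma^{-2}\le m/g$, so $M\le15mr/g$. In case (b) take $g=c$. The matrices $A_{T_iW_i}$ are disjoint parts of $R$, so $r\le\|R\|_F^2/\sigma^2\le8ck/\eta^2$, as required.

In case (a), let $n(x)$ count the singular values of $A^{\rm d}$ above $x$. Weyl's inequality gives $r\le n(\sigma/2)+4\|R\|_F^2/\sigma^2$, and hence

$$\frac rg\le\frac{ck}{\eta^2}\Big(\sigma^2n(\sigma/2)+\frac{32}g\Big).$$

Let $g$ run through the powers of two in $[1,c]$, so that $\sigma^2$ halves at each step. A singular value $x$ of $A^{\rm d}$ contributes at most $8x^2$ to the sum of the terms $\sigma^2n(\sigma/2)$. The brackets therefore sum to at most $8+64$. One of them is at most $72/\log_2c$, and we choose that $g$. This choice does not depend on the random steps. ∎

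**3.6 Some consequences and comparisons.** On the graphs of Theorems 3.1 and 3.4, inequality (2.2) gives error essentially $\phi$ in memory about $2mk$. For the algorithms of [10], raising the memory by any factor $o(c/\log c)$ and choosing the best possible partition leaves the error essentially at $\phi$. In this sense the term for the off-diagonal blocks in the Frobenius error cannot be reduced. Taking $\phi$ small in Theorem 3.4 gives very clear communities. Taking $\phi$ near one gives graphs on which the format captures almost everything and these algorithms almost nothing.

The loss is due to the choice of bases. We have $\|A-PAQ\|_F^2\le\|(I-P)A\|_F^2+\|A(I-Q)\|_F^2$, so SVDs of entire block rows and columns attain error at most $2\operatorname{err}(A^*)$ with the same memory as $A^*$. This argument is known; see [1, Thm. 3.2 and App. C] for related formats.

The restrictions in the two lower bounds are needed. By Theorem 3.5(b), Theorem 3.4 fails for general local rules, and Theorem 3.1 has no analogue for large graphs without hubs.

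**3.7 Related work.** The format, the algorithms and the question studied here come from Savas and Dhillon [10]. Their later paper [11] also takes basis vectors from dense off-diagonal blocks. When such blocks are used, that method falls outside our classes.

Si, Hsieh and Dhillon [12] use bases from diagonal blocks for kernel matrices. The closest earlier observation is due to Wang, Li, Mahoney and Darve [13]. They argue that such bases are inherently less accurate, support this with experiments, and use whole block rows instead. Bases shared along block rows also define the BLR² format [2], for which Amsel et al. [1] prove quasi-optimal error bounds on a given partition. We know of no earlier lower bound for bases from diagonal blocks that holds over all partitions and ranks.

Fahrbach and Ghadiri [7] prove tight lower bounds for particular Tucker approximation algorithms, where there is no partition to choose. Conlon and Fox [6] construct graphs with no small weakly regular partition. Their obstruction concerns the representation itself, whereas our graphs have a small representation that the rules fail to find.

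Three ingredients of our proofs have earlier sources. An arrowhead matrix that spreads one state over many eigenvectors is the model of Bixon and Jortner [3], which we grade over many scales. Separating the linear part of a random inner product kernel is familiar from Cheng and Singer [5]; Lemma 3.3 needs it for all large vertex subsets at once. The marked vertices in Algorithm 1 implement column sampling in the manner of Frieze, Kannan and Vempala [8].

## 4 Summary and open problems

We bounded how much a better clustering can help when the bases come from diagonal blocks. The format permits a saving of order $c$ over the truncated SVD. In the worst case, the best clustering lets the algorithms of [10] realize only a constant saving. On large graphs without hubs the worst case saving is of order $\log c$, and the SVD variant attains it.

For arbitrary spectral rules our bounds differ by a factor $\log c$, and we have not closed this gap. The exponents in Theorem 3.4 are large and have not been optimized, so that theorem makes no prediction for graphs of practical size. All our results concern the Frobenius norm, and our examples are indefinite. The corresponding questions for the spectral norm and for positive semidefinite kernels are not settled here.

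## References

[1] N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco, and D. Persson. Quasi-optimal hierarchically semi-separable matrix approximation. arXiv:2505.16937, 2025.

[2] C. Ashcraft, A. Buttari, and T. Mary. Block low-rank matrices with shared bases: Potential and limitations of the BLR² format. *SIMAX*, 42(2), 2021.

[3] M. Bixon and J. Jortner. Intramolecular radiationless transitions. *Journal of Chemical Physics*, 48, 1968.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] X. Cheng and A. Singer. The spectrum of random inner-product kernel matrices. *Random Matrices: Theory and Applications*, 2(4), 2013.

[6] D. Conlon and J. Fox. Bounds for graph regularity and removal lemmas. *Geometric and Functional Analysis*, 22, 2012.

[7] M. Fahrbach and M. Ghadiri. A tight lower bound for the approximation guarantee of higher-order singular value decomposition. arXiv:2508.06693, 2025.

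[8] A. Frieze, R. Kannan, and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *Journal of the ACM*, 51(6), 2004.

[9] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 18, 2013.

[10] B. Savas and I. S. Dhillon. Clustered low rank approximation of graphs in information science applications. In *SDM*, 2011.

[11] B. Savas and I. S. Dhillon. Clustered matrix approximation. *SIMAX*, 37(4), 2016.

[12] S. Si, C.-J. Hsieh, and I. S. Dhillon. Memory efficient kernel approximation. In *ICML*, 2014.

[13] R. Wang, Y. Li, M. W. Mahoney, and E. Darve. Block basis factorization for scalable kernel evaluation. arXiv:1505.00398.
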